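\documentclass[11pt]{amsart}
\usepackage[hmarginratio={1:1},vmarginratio={1:1},textwidth=400pt,heightrounded]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}

\title[Time Horizons of Universal Sampling Sets]{Time Horizons of Universal Spatiotemporal Sampling Sets: Explicit Constructions and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\bA$ be a circular convolution operator on $\ell^2(\Z_d)$ whose eigenvalues have multiplicity at most $L$. Tang showed that $L$ sensors, placed independently of $\bA$, recover every initial state, but they may have to run for nearly $d$ time steps. We ask how many sensors are needed if all of them stop at time $T$. When $6\nmid d$, we give an explicit universal set of $L+O((d/T)\log d)$ sensors. We prove a matching lower bound when, in addition, $d=jp$ with $p\ge j$ a large prime, $p/8\le T\le p/4$ and $j\le L\le d/8$. When $d$ is a power of a fixed prime, $\log d$ can be replaced by $\log(2d/T)$. For prime $d$ and exactly $L$ sensors, the shortest possible running time is $O(d\log d/L)$, while it is $(1-o(1))d$ if $L=o(\log d)$. The constructions rest on a rigidity property of plane curves of low degree under dilation.
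\end{abstract}

\maketitle

\section{Introduction}

Consider a finite abelian group $I$, the canonical basis $\{\be_\xi:\xi\in I\}$ of $\ell^2(I)$, and a circular convolution operator $\bA\mathbf f=\mathbf a*\mathbf f$. A set $\Omega\subset I$ of sensors with running times $l_\xi\ge0$ gives the sequence
\begin{equation}\label{eq:Y}
Y=\{\bA^t\be_\xi:\ \xi\in\Omega,\ 0\le t\le l_\xi\}.
\end{equation}
It is a frame for $\ell^2(I)$ exactly when every state evolving under $\bA^*$ can be recovered from the readings of these sensors \cite{ACMT}. When all $l_\xi$ equal $T$, we write $Y(\Omega,T)$ and call $T$ the \emph{horizon}.

Let $M_\bA$ be the largest multiplicity of an eigenvalue of $\bA$, and let $\cA_L$ be the class of convolution operators on $\ell^2(\Z_d)$ with $M_\bA=L$.

\begin{definition}
A set $\Omega\subset\Z_d$ is universal for $\cA_L$ with horizon $T$ if $Y(\Omega,T)$ is a frame for every $\bA\in\cA_L$. The least cardinality of such a set is denoted by $m(d,L,T)$.
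\end{definition}

Tang \cite{Tang} proved that $L$ sensors are necessary and sufficient when time is unlimited. The horizon in \cite[Theorem 2.4]{Tang} is the number of distinct eigenvalues minus one, which can be $d-L$. The periodic sets of \cite[Theorem 2.12]{Tang} allow a shorter horizon $T$ when $T+1$ divides $d$, but they have $Ld/(T+1)$ elements. In both cases the number of sensors times the horizon can be of order $Ld$, whereas counting dimensions only requires $d$. This leads to the following question.

\begin{problem}\label{prob}
How small is $m(d,L,T)$? In particular, how short can the horizon be with $L$ sensors, or with $O(L)$ sensors?
\end{problem}

\subsection{Contribution}
We show that the factor $L$ can be replaced by a logarithm when $6\nmid d$. For such $d$ and all $1\le L,T\le d$, an explicit union of arithmetic progressions gives
\begin{equation}\label{eq:main}
m(d,L,T)\le L+O\Big(\frac dT\log d\Big).
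\end{equation}
For other $d$, the second term is multiplied by $b/\log b$, where $b$ is the least prime not dividing $d$. Our sets have a stronger property (Theorem \ref{thm:main}): once they are among the sensors, readings after time $T$ carry no new information, for any convolution operator whatsoever.

The bound \eqref{eq:main} cannot be improved in general. Fix $\varepsilon>0$, and let $d=jp$ with $6\nmid d$ and $p\ge j^\varepsilon$ a large prime. Then \eqref{eq:main} is sharp up to a constant for $j\le L\le d/8$ and $p/8\le T\le p/4$ (Corollary \ref{cor:sharp}). The answer to Problem \ref{prob} does depend on the arithmetic of $d$. If $d$ is a power of a fixed prime, then $\log d$ can be replaced by $\log(2d/T)$, and $2L$ sensors achieve horizon $O(d\log(2L)/L)$.

For prime $d$, no additional sensors are needed: exactly $L$ sensors achieve horizon $O(d\log d/L)$. This is $o(d)$ when $L/\log d\to\infty$. In contrast, when $L=o(\log d)$, every universal set of $L$ sensors needs horizon $(1-o(1))d$, so Tang's worst-case horizon is then asymptotically optimal. For prime $d$ and $L\le\log d/\log\log d$, we also determine the optimal running time of each of the $L$ sensors asymptotically (Corollary \ref{cor:prime}).

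\subsection{Related Work}
The closest work is \cite{Tang}, which extends the periodic schemes of Aldroubi, Davis and Krishtal \cite{ADK}. Later developments are reviewed in \cite{ACKM,HNTX}. If the running times may differ, the hyperbolic cross of universal interpolation \cite{Sauer} gives a scheme with $O(d\log(2L))$ readings in total. We recall it in Section \ref{sec:lower}. It does not address Problem \ref{prob}, since one of its sensors runs until time $d-1$.

Our starting point is the classical principle that a small planar set with the Cayley--Bacharach property lies on a curve of low degree. See Davis \cite{Davis} and Ellia and Peskine \cite{EP}, and \cite{LU} for a version in higher dimension. Lemma \ref{lem:curve} is a form of this principle for bidegrees, and we include an elementary proof. The new step is Proposition \ref{prop:key}, which links the curves obtained from different dilates of one progression. Dilations by powers of $2$ are familiar in sparse Fourier recovery, where they serve to locate single frequencies; see for instance \cite{Morotti}.

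The lower bounds use Dirichlet's principle to produce a long gap in a dilate of a small set. This use of it is standard; see Shakan \cite{Shakan}. We combine it with multiple eigenvalues, which make prescribed sensors useless for all time.

\subsection{Preliminaries and Notation}
Implied constants are absolute unless a subscript indicates otherwise. We write $\mu_n$ for the group of $n$th roots of unity, and $\cP_{k,q}$ for the space of $P\in\CC[z,x]$ with $\deg_zP\le k$ and $\deg_xP\le q$.

\begin{definition}
A set $\Omega$ is admissible for $\bA$ if $Y(\Omega,T)$ is a frame for some $T$. It saturates at time $T$ for $\bA$ if the span of $Y(\Omega,T)$ contains $\bA^t\be_\xi$ for all $\xi\in\Omega$ and all $t\ge0$.
\end{definition}

If $\Omega$ is admissible and saturates at time $T$, then $Y(\Omega,T)$ is a frame. For $I=\Z_d$ we use three facts from \cite[Section 2]{Tang}.
\begin{enumerate}
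\item[(F1)] An admissible set has at least $M_\bA$ elements.
\item[(F2)] The set $\{0,\dots,L-1\}$ is admissible whenever $M_\bA\le L$.
\item[(F3)] If $d$ is prime, every set with at least $M_\bA$ elements is admissible.
\end{enumerate}

The Fourier transform identifies $\ell^2(\Z_d)$ with the functions on $\mu_d$. Up to normalization, $\be_\xi$ becomes $z^\xi$, and $\bA$ becomes multiplication by its \emph{symbol} $a:\mu_d\to\CC$. Every function on $\mu_d$ is a symbol, and $M_\bA$ is the size of its largest level set. Thus $\bA^t\be_\xi$ is the restriction of the monomial $z^\xi x^t$ to the graph
$$\Gamma_\bA=\{(z,a(z)):z\in\mu_d\}\subset\CC^2 .$$
A function $g$ on a finite set $\Gamma\subset\CC^2$ \emph{annihilates} $P$ if $\sum_{\gamma\in\Gamma}g(\gamma)P(\gamma)=0$. The sequence \eqref{eq:Y} is a frame if and only if no nonzero $g$ on $\Gamma_\bA$ annihilates all the corresponding monomials. Lagrange interpolation in $x$ gives the following.
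\begin{enumerate}
\item[(F4)] Suppose that $x$ takes at most $T+1$ values on the support of $g$. If $g$ annihilates $z^\xi x^t$ for $0\le t\le T$, then it does so for all $t\ge0$.
\end{enumerate}

\subsection{Organization}
Section \ref{sec:upper} contains the constructions for $\Z_d$, and Section \ref{sec:lower} the lower bounds. Section \ref{sec:general} applies the method to other finite abelian groups, including $\Z_d\times\Z_d$. Section \ref{sec:conclusion} lists what is left unresolved.

\section{Single Variable Case $I=\Z_d$: Constructions}\label{sec:upper}

One arithmetic progression of sensors is not enough for a short horizon. If $\bA$ is the shift $\be_\xi\mapsto\be_{\xi+1}$, then $m$ consecutive sensors need horizon $d-m$. In this example $\Gamma_\bA$ lies on the line $x=z$. We first show that a curve of low degree is the only possible reason for such a delay. Throughout, $k$ and $q$ are positive integers.

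\begin{lemma}\label{lem:interp}
Let $G_1,G_2\in\cP_{k,q}$ be nonzero and coprime, and let $Z$ be a finite set of common zeros. Then every function on $Z$ is the restriction of a member of $\cP_{2k,2q}$.
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the space of restrictions. We may assume that $q'=\deg_xG_1\ge\deg_xG_2$. By Gauss's lemma, $G_1$ and $G_2$ are coprime in $\CC(z)[x]$. Hence, for all but finitely many $\alpha$, the polynomials $G_1(\alpha,x)$ and $G_2(\alpha,x)$ are coprime and the first has degree $q'$. Fix such an $\alpha$ that is not the $z$-coordinate of a point of $Z$.

Given $P\in\cP_{2k,2q}$, write
$$P(\alpha,x)=s_1(x)G_1(\alpha,x)+s_2(x)G_2(\alpha,x),\qquad \deg s_2<q' .$$
Then $\deg s_1\le 2q-q'$. The polynomial $P-s_1G_1-s_2G_2$ lies in $\cP_{2k,2q}$ and vanishes at $z=\alpha$, so it equals $(z-\alpha)P_1$ with $P_1\in\cP_{2k,2q}$. On $Z$ we have $P_1=P/(z-\alpha)$. Therefore $\mathcal E$ is closed under multiplication by $1/(z-\alpha)$. By symmetry, it is closed under multiplication by $1/(x-\beta)$ for a suitable $\beta$. These two functions separate the points of $Z$, and $1\in\mathcal E$. Hence $\mathcal E$ contains every function on $Z$.
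\end{proof}

\begin{lemma}\label{lem:curve}
Let $\Gamma\subset\CC^2$ with $1\le|\Gamma|\le kq$. Suppose that a nowhere zero function $g$ on $\Gamma$ annihilates $\cP_{3k,3q}$. Then there is a nonzero $F\in\cP_{k,q}$ such that
\begin{enumerate}
\item $F$ divides every member of $\cP_{k,q}$ that vanishes on $\Gamma$;
\item $q\deg_zF+k\deg_xF\le2|\Gamma|$;
\item $F$ vanishes on $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
The members of $\cP_{k,q}$ vanishing on $\Gamma$ form a space $J$ of dimension at least $(k+1)(q+1)-|\Gamma|>0$. Let $F$ be their greatest common divisor, so that (1) holds. Put $u=\deg_zF\le k$ and $v=\deg_xF\le q$. Then $J=FJ'$ for a subspace $J'\subset\cP_{k-u,q-v}$. Comparing dimensions gives
$$|\Gamma|\ge u(q+1)+v(k+1)-uv\ge\tfrac12(uq+vk),$$
which is (2).

Take a nonzero $G_1\in J'$. The multiples in $J'$ of any irreducible factor of $G_1$ form a proper subspace, because the members of $J'$ have no common factor. So some nonzero $G_2\in J'$ is coprime to $G_1$. The set $Z=\{\gamma\in\Gamma:F(\gamma)\ne0\}$ consists of common zeros of $G_1$ and $G_2$. If $\gamma\in Z$, Lemma \ref{lem:interp} gives $P\in\cP_{2k,2q}$ that equals $1$ at $\gamma$ and $0$ on the rest of $Z$. Then $FP\in\cP_{3k,3q}$ is nonzero at exactly one point of $\Gamma$, so $g$ does not annihilate it. Thus $Z$ is empty.
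\end{proof}

Property (1) lets us compare the curves that come from different progressions. For integers $b\ge2$ and $s\ge0$, put
\begin{equation}\label{eq:D}
D(b,k,s)=\{b^ij:\ 0\le i\le s,\ 0\le j\le 3k\}.
\end{equation}
This set has at most $4k(s+1)$ elements.

\begin{proposition}\label{prop:key}
Let $\gcd(b,n)=1$, and let $\Gamma\subset\mu_n\times\CC$ be nonempty with $2b|\Gamma|\le kq$. Assume that at most $q$ points of $\Gamma$ share a $z$-coordinate. Suppose that a nowhere zero function $g$ on $\Gamma$ annihilates $z^\xi x^t$ for all $\xi\in D(b,k,s)$ and $0\le t\le3q$. Then there are nonzero polynomials $X(x)$ and $G(z,x)$ such that $XG$ vanishes on $\Gamma$, every irreducible factor of $G$ involves both variables, and
$$\deg X\le\frac qb,\qquad \deg_zG\le\frac kb,\qquad \deg_xG\le\frac{kq}{b^{s+2}} .$$
\end{proposition}

\begin{proof}
For $0\le i\le s$, the map $(z,x)\mapsto(z^{b^i},x)$ is injective on $\Gamma$. Let $\Gamma_i$ be its image. When $g$ is transported to $\Gamma_i$, it annihilates $\cP_{3k,3q}$. Lemma \ref{lem:curve} gives a polynomial $F_i$ for $\Gamma_i$, with
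$$\deg_zF_i\le k/b,\qquad \deg_xF_i\le q/b .$$
For $i<s$, the polynomial $F_{i+1}(z^b,x)$ lies in $\cP_{k,q}$ and vanishes on $\Gamma_i$. It is therefore divisible by $F_i(z,x)$. By induction,
\begin{equation}\label{eq:div}
F_0(z,x)\ \text{ divides }\ F_s(z^B,x),\qquad B=b^s .
\end{equation}

Write $F_0=V(z)X(x)G(z,x)$, where every irreducible factor of $G$ involves both variables. The bounds on $\deg X$ and $\deg_zG$ are immediate. The group $\mu_B$ acts by $z\mapsto\zeta z$ on the irreducible factors of $F_s(z^B,x)$, taken up to scalars. By \eqref{eq:div}, any irreducible factor $H$ of $G$ is one of them. If its stabilizer has order $e$, then all exponents of $z$ in $H$ are congruent modulo $e$. At least two exponents occur, since $H$ is irreducible and involves both variables. Hence $e\le\deg_zH$, and the orbit of $H$ has at least $B/\deg_zH$ members. Their product divides $F_s(z^B,x)$, so
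$$\frac{B}{\deg_zH}\,\deg_xH\le\deg_xF_s\le\frac qb .$$
Summing over the factors of $G$, we get $\deg_xG\le q\deg_zG/(bB)\le kq/b^{s+2}$.

It remains to remove $V$. Suppose that $XG$ is nonzero at $\gamma=(z_0,x_0)\in\Gamma$. Multiply $XG$ by $z-\alpha$ for each root $\alpha\ne z_0$ of $V$, and by $x-x'$ for each point $(z_0,x')\in\Gamma\setminus\{\gamma\}$. The product lies in $\cP_{k,2q}$. Since $VXG$ vanishes on $\Gamma$, the product vanishes at every point of $\Gamma$ except $\gamma$. This is impossible, because $g$ annihilates it.
\end{proof}

We can now give the main construction. The choice $E=d$ is always allowed in it.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $1\le T\le d$. Let $b$ be the least prime not dividing $d$, and let $E$ be a divisor of $d$ with $E\ge\min\{d,(15d/T)^3\}$. There is an explicit set $\Delta\subset\Z_d$ with
$$|\Delta|\le360\,b\,\frac dT\,\lceil\log_bE\rceil$$
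such that every $\Omega\supset\Delta$ saturates at time $T$ for every convolution operator on $\ell^2(\Z_d)$.
\end{theorem}

\begin{proof}
If $T<3$, take $\Delta=\Z_d$. Otherwise put
$$q=\lfloor T/3\rfloor,\qquad k=\lceil2bd/q\rceil,\qquad s=\lceil2\log_bE\rceil,\qquad D=D(b,k,s).$$
Then $q\ge T/5$, and
$$u:=\frac kb\le\frac{3d}{q}\le\frac{15d}{T},\qquad v:=\frac{kq}{b^{s+2}}\le\frac{uq}{2E^2}.$$

We next choose a unit $r$ of $\Z_d$. If $E=d$, let $r=1$. If $E<d$, consider each prime $p$ dividing $d$, and let $p^\alpha$ and $p^\beta$ be the exact powers of $p$ in $d$ and $E$. Take $r\equiv1+p^{\alpha-\beta}\pmod{p^\alpha}$ if $\beta<\alpha$, and $r\equiv-1\pmod{p^\alpha}$ if $\beta=\alpha$. In this case the additive order $e$ of $r-1$ in $\Z_d$ is $E$ or $E/2$. In both cases set
$$\Delta=D\cup rD\pmod d .$$
Then $|\Delta|\le8k(s+1)\le360\,b\,(d/T)\lceil\log_bE\rceil$.

Let $\Omega\supset\Delta$, and let $g\ne0$ be a function on $\Gamma_\bA$ that annihilates $z^\xi x^t$ for $\xi\in\Omega$ and $0\le t\le T$. Let $\Gamma$ be its support. By (F4) and duality, it suffices to show that $x$ takes at most $3q$ values on $\Gamma$. The points of $\Gamma$ have distinct $z$-coordinates, so Proposition \ref{prop:key} applies with $n=d$. It gives $X$ and $G$ with $\deg X\le q/2$, $\deg_zG\le u$ and $\deg_xG\le v$.

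Suppose first that $E=d$. Then $v\le3/(2d)<1$. So $G$ does not involve $x$, and must be constant. Hence $X$ vanishes on $\Gamma$, and $x$ takes at most $q/2$ values there.

Now suppose that $E<d$, so that $E\ge(15d/T)^3\ge u^2$. Since $rD\subset\Omega$, Proposition \ref{prop:key} also applies to $\{(z^r,x):(z,x)\in\Gamma\}$. It gives $\widetilde X$ and $\widetilde G$ with the same degree bounds. The polynomial $X\widetilde X$ has at most $q$ roots. Every point of $\Gamma$ at which $X\widetilde X\neq0$ satisfies
\begin{equation}\label{eq:two}
G(z,x)=\widetilde G(\zeta z,x)=0,\qquad\text{where }\zeta=z^{r-1}\in\mu_e .
\end{equation}
If $G$ or $\widetilde G$ is constant, there are no such points. Otherwise, call $\zeta\in\mu_e$ \emph{exceptional} if $G(z,x)$ and $\widetilde G(\zeta z,x)$ have a nonconstant common factor.

Regard $G$ and $\widetilde G$ as polynomials in $z$ over an algebraic closure of $\CC(x)$. Their roots are nonzero, and an exceptional $\zeta$ is the ratio of a root of $\widetilde G$ to a root of $G$. So there are at most $u^2$ exceptional values. Each $\zeta\in\mu_e$ equals $z^{r-1}$ for exactly $d/e$ elements $z\in\mu_d$. The number of points of $\Gamma$ with exceptional $\zeta$ is therefore at most
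$$\frac{u^2d}{e}\le\frac{2u^2d}{E}\le\frac{2T}{15}\le q .$$

For each other $\zeta$, the resultant with respect to $z$ of the two polynomials in \eqref{eq:two} is a nonzero polynomial in $x$ of degree at most $2uv$. It vanishes at every solution of \eqref{eq:two}. These $\zeta$ contribute at most $2uve\le u^2q/E\le q$ values of $x$. In total, $x$ takes at most $3q$ values on $\Gamma$.
\end{proof}

\begin{corollary}\label{cor:upper}
Let $d\ge2$ and $1\le L,T\le d$. Each of the following bounds is achieved by an explicit set that works for all $\bA$ with $M_\bA\le L$.
\begin{enumerate}
\item If $b$ is the least prime not dividing $d$, then
$$m(d,L,T)\le L+O\Big(\frac{b}{\log b}\cdot\frac dT\log d\Big).$$
In particular, \eqref{eq:main} holds when $6\nmid d$.
\item If $d$ is a power of a prime $p$, then $m(d,L,T)\le L+O_p\big((d/T)\log(2d/T)\big)$. In particular, $2L$ sensors suffice for horizon $O_p(d\log(2L)/L)$.
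\item If $d$ is an odd prime, exactly $L$ sensors suffice for the horizon
$$T_0=\big\lceil720\,d\lceil\log_2d\rceil/L\big\rceil .$$
\end{enumerate}
\end{corollary}

\begin{proof}
For (1) and (2), take $\Omega=\Delta\cup\{0,\dots,L-1\}$, which is admissible by (F2). In (1), use $E=d$ and $b\le d+1$. In (2), we have $b\le3$ and can choose $E\le p(15d/T)^3$. For (3), if $T_0\le d$, then Theorem \ref{thm:main} with $E=d$ gives $|\Delta|\le L$. Enlarge $\Delta$ to any set of $L$ elements and apply (F3). If the horizon stated in (2) or (3) exceeds $d$, the claim follows from (F2), since every set saturates at time $d-1$.
\end{proof}

The product of the primes below $b$ divides $d$, so $b=O(\log d)$ by Chebyshev's estimate. Hence the second term in (1) is $O((d/T)\log^2d/\log\log d)$ for all large $d$.

\section{Single Variable Case $I=\Z_d$: Lower Bounds}\label{sec:lower}

We use Dirichlet's principle in the following form. Given $m$ residues $\eta$ modulo $n$ and an integer $Q\ge1$, there is an integer $r$ with $1\le r\le Q^m$ such that each $r\eta$ is congruent to an integer of absolute value less than $n/Q$.

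\begin{theorem}\label{thm:lower}
Let $d=jn$ with $n\ge24$, and let $p$ be the least prime factor of $n$. Suppose that $j\le L\le d/8$ and $T\le n/4$. If $\Omega$ is universal for $\cA_L$ with horizon $T$, then every residue class modulo $j$ contains at least $\log_4p$ elements of $\Omega$. Consequently,
$$m(d,L,T)\ge\max\{L,\ j\log_4p\}.$$
\end{theorem}

\begin{proof}
Suppose that the class of $c$ contains $m$ sensors $c+j\eta$, where $4^m<p$. Dirichlet's principle gives $1\le r<p$ and integers $\rho_\eta\equiv r\eta\pmod n$ with $|\rho_\eta|<n/4$. Since $r<p$, it has an inverse $r'$ modulo $n$. The map
$$\pi:\mu_d\to\mu_n,\qquad \pi(z)=z^{jr'},$$
is onto, its fibres are the cosets of $\mu_j$, and $z^{j\eta}=\pi(z)^{\rho_\eta}$.

Choose $R\subset\mu_n$ with $|R|=n-\lceil L/j\rceil$, and define $a=\pi$ on $\pi^{-1}(R)$. At least $L$ elements of $\mu_d$ remain. Give $L$ of them a common new value, and give the others distinct new values. Since $j\le L$, the symbol $a$ defines an operator in $\cA_L$.

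For $0\le t\le T$, the exponents $\rho_\eta+t$ lie in $[-n/4,n/2]$. They take at most $3n/4+1$ values, and $3n/4+1\le7n/8-2<|R|$. So there is a nonzero $h:R\to\CC$ with
$$\sum_{\lambda\in R}h(\lambda)\lambda^{\rho_\eta+t}=0$$
for all these exponents. Put $g(z)=z^{-c}h(\pi(z))$ on $\pi^{-1}(R)$, and $g=0$ elsewhere.

Consider the sum $\sum_zg(z)z^\xi a(z)^t$ for $\xi\in\Omega$ and $0\le t\le T$. If $\xi\not\equiv c\pmod j$, it vanishes, because $z^{\xi-c}$ sums to zero over each fibre of $\pi$. If $\xi=c+j\eta$, it equals $j\sum_{\lambda}h(\lambda)\lambda^{\rho_\eta+t}=0$. Hence $Y(\Omega,T)$ is not a frame, a contradiction. The bound $m(d,L,T)\ge L$ is (F1).
\end{proof}

This shows that Theorem \ref{thm:main} has the right order in the following cases, both for $E=d$ and for smaller divisors.

\begin{corollary}\label{cor:sharp}
Let $d=jn$ with $6\nmid d$ and $n\ge24$. Suppose that $j\le L\le d/8$ and $n/8\le T\le n/4$.
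\begin{enumerate}
\item If $n$ is prime and $n\ge j^\varepsilon$, where $\varepsilon>0$, then $m(d,L,T)\asymp_\varepsilon L+(d/T)\log d$.
\item If the least prime factor $p$ of $n$ satisfies $p\ge(120j)^3$, then $m(d,L,T)\asymp L+(d/T)\log p$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $4j\le d/T\le8j$ and $b\le3$. In (1), also $\log d\le(1+1/\varepsilon)\log n$. The lower bounds follow from Theorem \ref{thm:lower}. The upper bounds follow from (F2) and Theorem \ref{thm:main}, with $E=d$ in (1) and $E=p$ in (2).
\end{proof}

For prime $d$ and few sensors, we can bound the running times individually.

\begin{theorem}\label{thm:individual}
Let $d$ be prime and $|\Omega|=m$. Suppose that \eqref{eq:Y} is a frame for every $\bA\in\cA_L$, and list the running times as $l_{(1)}\ge\dots\ge l_{(m)}$. If $Q$ is a positive integer with $Q^m<d$, then
$$l_{(j)}\ge\frac{d-L}{j}-\frac{2d}{Q}-3\qquad(1\le j\le L).$$
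\end{theorem}

\begin{proof}
By (F1), $m\ge L$. Fix $j\le L$, put $n=\lfloor(d-L)/j\rfloor$, and suppose that the bound fails. Then $l_{(j)}+2d/Q\le n-2$. Dirichlet's principle gives $1\le r<d$ and integers $\rho_\xi\equiv r\xi\pmod d$ with $|\rho_\xi|<d/Q$ for $\xi\in\Omega$.

Let $\omega$ generate $\mu_d$. The points $z_{c,e}=\omega^{r(jc+e)}$, with $0\le c<n$ and $0\le e<j$, are distinct. Set $a(z_{c,e})=\omega^{jc}$. At least $L$ elements of $\mu_d$ remain, so $a$ extends to the symbol of an operator in $\cA_L$ as in the previous proof. Let $g(z_{c,e})=\varphi(e)h(c)$, and let $g=0$ elsewhere. For $\xi\in\Omega$,
$$\sum_zg(z)z^\xi a(z)^t=\Big(\sum_{e=0}^{j-1}\varphi(e)\omega^{e\rho_\xi}\Big)\Big(\sum_{c=0}^{n-1}h(c)\omega^{jc(\rho_\xi+t)}\Big).$$
Choose $\varphi\ne0$ so that the first factor vanishes for the $j-1$ sensors that run longest. For the other sensors and $0\le t\le l_\xi$, the integers $\rho_\xi+t$ take at most $n-1$ values. Choose $h\ne0$ so that the second factor vanishes at these values. Then $g\ne0$ annihilates all of \eqref{eq:Y}, a contradiction.
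\end{proof}

\begin{corollary}\label{cor:prime}
Let $d\to\infty$ through the primes, and consider schemes with exactly $L$ sensors for which \eqref{eq:Y} is a frame for every $\bA\in\cA_L$.
\begin{enumerate}
\item The least possible horizon is $(1-o(1))d$ if $L=o(\log d)$, and it is $o(d)$ if $L/\log d\to\infty$.
\item If $L\le\log d/\log\log d$, then $l_{(j)}\ge(1-o(1))d/j$, uniformly for $1\le j\le L$. One scheme has $l_{(j)}=\lfloor d/j\rfloor-1$ for all $j$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $Q=\lceil d^{1/L}\rceil-1$ in Theorem \ref{thm:individual}. If $L=o(\log d)$, then $Q\to\infty$. If $L\le\log d/\log\log d$, then $Q\ge\log d-1$, so $L/Q\to0$. This proves the lower bounds. The upper bounds in (1) follow from (F2) with horizon $d-1$, and from Corollary \ref{cor:upper}(3).

The scheme in (2) comes from the standard hyperbolic cross argument \cite{Sauer}. Order the monomials $z^\xi x^t$ first by $\xi$ and then by $t$. Keep those that are not linear combinations of earlier ones on $\Gamma_\bA$. The $d$ kept monomials form a basis, and every divisor of a kept monomial is kept. So they satisfy $(\xi+1)(t+1)\le d$. They also satisfy $\xi<L$, by (F2). Hence $\Omega=\{0,\dots,L-1\}$ with $l_\xi=\lfloor d/(\xi+1)\rfloor-1$ gives a frame.
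\end{proof}

\section{General Case}\label{sec:general}

On an arbitrary finite abelian group, Proposition \ref{prop:key} shortens the horizon of any admissible set $W$. The cost is now proportional to $|W|$, so the result is most useful when $W$ is small.

\begin{theorem}\label{thm:general}
Let $I$ be an abelian group of order $N\ge2$, let $p$ be the largest prime factor of $N$, and let $1\le T\le N$. There is an explicit set $\Delta\subset I$ with $0\in\Delta$ and $|\Delta|=O((N/T)\log p)$ such that $W+\Delta$ saturates at time $T$ for every $W\subset I$ and every convolution operator $\bA$ on $\ell^2(I)$. In particular, $Y(W+\Delta,T)$ is a frame whenever $W$ is admissible for $\bA$.
\end{theorem}

\begin{proof}
If $T<3$, take $\Delta=I$. Otherwise let $q=\lfloor T/3\rfloor$. A composition series of $I$ contains subgroups $K\subset K'$ such that $n=[K':K]$ is prime and
$$[I:K']\le q<M:=[I:K].$$
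Choose $\theta\in K'\setminus K$, and $b\in\{2,3\}$ coprime to $n$. Put $k=\lceil2bM/q\rceil$, so that $k\le9M/q\le9n$. Let $s=\lceil\log_b(9n^2)\rceil$, $D=D(b,k,s)$ and
$$\Delta=K+\{\xi\theta:\xi\in D\}.$$
Then $|\Delta|\le(N/M)\cdot4k(s+1)=O((N/T)\log p)$.

On the Fourier side, $\bA^t\be_i$ is the function $\chi\mapsto\chi(i)a(\chi)^t$ on the character group $\hat I$. Suppose that $g:\hat I\to\CC$ annihilates these functions for $i\in W+\Delta$ and $0\le t\le T$. Fix $w\in W$ and $\chi_0\in\hat I$, and let $C$ be the set of the $M$ characters that agree with $\chi_0$ on $K$. For $\chi\in C$, put $z(\chi)=\chi(\theta)/\chi_0(\theta)\in\mu_n$. Since the characters of $K$ are linearly independent,
\begin{equation}\label{eq:block}
\sum_{\chi\in C}g(\chi)\chi(w)\,z(\chi)^\xi a(\chi)^t=0\qquad(\xi\in D,\ 0\le t\le T).
\end{equation}

Place the weight $g(\chi)\chi(w)$ at the point $(z(\chi),a(\chi))$, adding the weights when points coincide. Let $\Gamma$ be the set of points with nonzero total weight. Then $|\Gamma|\le M$, and at most $[I:K']\le q$ points share a $z$-coordinate. If $\Gamma$ is nonempty, Proposition \ref{prop:key} gives $X$ and $G$. For each $\zeta\in\mu_n$, the polynomial $G(\zeta,x)$ is nonzero, because $G$ has no factor $z-\zeta$. So the number of values of $x$ on $\Gamma$ is at most
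$$\deg X+n\deg_xG\le q+nkq/b^s\le2q .$$
By (F4), equation \eqref{eq:block} holds for all $t\ge0$. The same is trivially true if $\Gamma$ is empty. Now multiply \eqref{eq:block} by $\chi_0(\kappa+\xi\theta)$, where $\kappa\in K$, and sum over the classes $C$. This shows that $g$ annihilates $\chi(w+\kappa+\xi\theta)a(\chi)^t$ for all $t\ge0$, as required.
\end{proof}

For operators with distinct eigenvalues, $W=\{0\}$ is admissible. Thus $O((N/T)\log p)$ sensors are universal for this class on every finite abelian group. Theorem \ref{thm:lower} with $j=L=1$ and $I=\Z_p$ shows that the factor $\log p$ cannot be removed.

For $I=\Z_d\times\Z_d$ with $d$ odd, \cite[Theorem 3.5]{Tang} gives admissible sets of at most eight sensors for kernels with quadrantal, diagonal or octagonal symmetry, with horizons of order $d^2$. Theorem \ref{thm:general} turns each of them into a set of $O((d^2/T)\log d)$ sensors that works for the same kernels with any prescribed horizon $1\le T\le d^2$.

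\section{Concluding Remarks}\label{sec:conclusion}

When $6\nmid d$, the horizon of a universal set on $\Z_d$ can be reduced to $T$ by adding $O((d/T)\log d)$ sensors, and in general this many are necessary. We have not determined $m(d,L,T)$ for every choice of parameters. In particular, we do not know whether the factor $b/\log b$ is needed when $d$ has many small prime factors, or whether $\log(2d/T)$ is needed when $d$ is a power of $2$.

For prime $d$ and $T=o(d)$, a gap also remains between our bounds. In this case every nontrivial shift belongs to $\cA_1$, so a universal set for $\cA_1$ meets every arithmetic progression with $T+1$ distinct terms. Removing the logarithm altogether at $T\asymp\sqrt d$ would therefore give a negative answer to Green's question on gaps in dilates, quoted in \cite{Shakan}.

Finally, as in \cite{Tang}, our results concern the frame property only. We give no estimates for the frame bounds.

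\end{document}
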